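# Homogenization with Mixture Data: Sharp Total Variation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data is often pooled from several sub-populations, and is then naturally described by a mixture. Vardhan, Ghosh and Mazumdar asked how small the total variation heterogeneity $\gamma$ must be for a mixture to be treated as a single distribution, and gave sufficient conditions for particular error bounds. We answer this question for all learning tasks at once, in regression with Gaussian noise. We ask when $n$ samples from an unknown mixture can be converted into $n$ samples that no test can distinguish from those of one component. Every convex function class has an effective dimension $\kappa(n)$. When the components share a regressor and $\kappa$ grows with exponent below $1/2$, conversion is possible if and only if $\gamma\kappa(n)\to0$. One procedure attains this threshold without knowing any of the distributions. The exponent $1/2$ is optimal: for $\alpha$-Hölder regression in dimension $d$, the threshold is $n^{-d/(2\alpha+d)}$ if $\alpha>d/2$, and falls discontinuously to $1/n$ if $\alpha\le d/2$. No such fall occurs when the mixture is known. If the labels may also be heterogeneous, the Hölder threshold is $\max\{n^{-1},n^{-1/2-d/(4\alpha)}\}$, up to a factor $\sqrt{\log n}$.

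## I. Introduction

Most guarantees in statistical learning are proved for a sample drawn from the population of interest. Data collected across hospitals, devices or users rarely has this form. One would like to know when the difference can be ignored.

Vardhan, Ghosh and Mazumdar [1] made this question quantitative through the following notion.

**Definition I.1** ($\gamma$-Heterogeneous Mixture [1]). A mixture $\tilde{\mathcal D}=\sum_{j=1}^m a_j\mathcal D_j$ of base distributions on $\mathcal X\times\mathbb R$ is $\gamma$-heterogeneous if $\|\mathcal D_j-\tilde{\mathcal D}\|_{TV}\le\gamma$ for all $j$.

They give ranges of $\gamma$ in which the generalization error and the in-sample error of least squares keep their homogeneous order. Such conditions are only sufficient, and each concerns one procedure and one loss. They do not say whether a test, a confidence band or another estimator keeps its guarantee. We study the range in which every guarantee can be kept.

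We use the regression model of [1, Sec. III]. For a covariate law $Q$ and a function $f$, let $Q_f$ be the law of $(x,f(x)+\xi)$, where $x\sim Q$ and $\xi\sim\mathcal N(0,1)$ are independent. Any other known noise level reduces to this by rescaling. In a *covariate mixture*, $\mathcal D_j=(P_j)_{f^*}$ for one unknown $f^*$ in a class $\mathcal F$. We then write $\tilde P=\sum_ja_jP_j$.

**Definition I.2** (Homogenizer). A homogenizer is a randomized map. It receives $n$ IID samples from $\tilde{\mathcal D}$ and $n'$ independent unlabeled covariates from a target $\mathcal D_j$, and returns $n'$ labeled points. Its *error* is the total variation (TV) distance between the law of its output and $\mathcal D_j^{\otimes n'}$. An *informed* homogenizer may depend on $\tilde P$ and $P_j$. A *blind* homogenizer must be the same map for all mixtures under consideration. Neither sees $f^*$ or the component that produced a sample.

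Suppose the error is $\varepsilon$ and we run any algorithm on the output. For every loss with values in $[0,1]$, its risk is within $\varepsilon$ of its risk on true samples from $\mathcal D_j$.

The obvious methods have serious limits. Returning the input only guarantees error $n\gamma$. Labeling the new covariates with an estimate $\hat f$ plus noise requires squared error $o(1/n)$, which is unattainable even in one-dimensional linear regression. Rejection sampling needs the density ratio, and may keep only an $a_j$ fraction of the data.

### A. Summary of Contributions

**A sharp threshold for convex classes:** In Section II we attach an effective dimension $\kappa(n)$ to every convex class on an arbitrary domain. When $\kappa$ grows with exponent below $1/2$, one blind homogenizer with $n'=n$ has error of order at most
$$\kappa(n)\Big(\gamma+\sqrt{\log \kappa(n)/n}\Big).$$
Every homogenizer, even an informed one, has worst-case error of order at least $\min\{1,\gamma\kappa(n)\}$. The threshold is therefore $1/\kappa(n)$.

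**A phase transition for unknown mixtures:** In Section III we show that the exponent $1/2$ cannot be improved. For Hölder classes with $\alpha\le d/2$, no blind homogenizer has a better threshold than returning the input.

**Heterogeneous labels:** In Section IV the other components may be arbitrary, as Definition I.1 allows. A third exponent appears.

For $\alpha$-Hölder regression with a uniform target on $[0,1]^d$, the thresholds are as follows.

| Setting | $\alpha>d/2$ | $\alpha\le d/2$ |
|---|---|---|
| Covariate mixture, informed | $n^{-d/(2\alpha+d)}$ | $n^{-d/(2\alpha+d)}$ |
| Covariate mixture, blind | $n^{-d/(2\alpha+d)}$ | $n^{-1}$ |
| Arbitrary mixture, blind | $n^{-1/2-d/(4\alpha)}$, up to $\sqrt{\log n}$ | $n^{-1}$ |

### B. Other related work

The least error of an informed homogenizer is a deficiency in the sense of Le Cam [2]. Comparing Gaussian linear models by a linear map and added noise is classical [3].

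The closest results concern the asymptotic equivalence of regression and white noise. This was proved in one dimension in [4], [5], for multivariate and random designs by Reiß [6], and recently for spherical designs [7] and additive models [8]. These works treat specific smoothness classes under regular designs. We treat general convex classes, under unknown and arbitrary TV perturbations of the design. Our use of nested approximation spaces follows Reiß, but here the spaces have to be built from the class.

The boundary $\alpha=d/2$ is familiar from the nonequivalence theorem of Brown and Zhang [9]. Lower bounds through randomly signed bumps appear there and in [10]. In our setting the obstruction is different, since it disappears once the mixture is known.

Sample amplification [11] and sampling correctors [12] also transform one sample into another. Our informed homogenizer uses the idea, found in [11], of mixing real points with points generated from an estimate. Work on covariate shift, such as [13], gives optimal rates for a fixed loss. Our proofs also adapt the log-determinant argument of Kiefer and Wolfowitz [15] and a matrix identity of Fuchs and Caves [16]. They do not use the results of [1].

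*Notation:* We write $\|g\|_Q^2=\int g^2dQ$, and $g(X)=(g(x_i))_i$ for a design $X=(x_1,\dots,x_n)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A contraction is a matrix with $\|U\|\le1$. The standard normal distribution function is $\Phi$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants. The space $\mathcal X$ is standard Borel. For measurability, every member of $\mathcal F$ is assumed to be a pointwise limit of a sequence from one countable subclass.

## II. Homogenization with Convex Classes

In this section $\mathcal F$ is convex, all mixtures are covariate mixtures, and $n'=n\ge2$. We measure complexity under one base distribution $P=P_1$, with $\mathcal F\subset L^2(P)$. Let $\mathcal G=\mathcal F-\mathcal F$.

**Definition II.1** (Effective Dimension). For $s>0$, let
$$\kappa(s)=s\cdot\sup\{g(x)^2:\ x\in\mathcal X,\ g\in\mathcal G,\ \|g\|_P^2\le1/s\}.$$

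The ratio $\kappa(n)/n$ is the squared modulus of continuity of point evaluation, which governs pointwise estimation [14]. For a linear class, $\kappa$ is the largest leverage. Since $\mathcal G$ is convex and symmetric, rescaling gives
$$\|g\|_\infty^2\le\kappa(s)\max\{1/s,\|g\|_P^2\}\qquad\text{for all }g\in\mathcal G.\tag{1}$$

### A. A blind homogenizer

Let $X$ be the labeled design, $y$ its labels, and $X'$ the unlabeled design. Fix any $f_0\in\mathcal F$. Choose $n\times n$ matrices $U,L$ attaining
$$\mathsf H(X,X')^2=\min_{\|U\|\le1,\ L}\Big\{\sup_{g\in\mathcal G}\|(U+L)g(X)-g(X')\|^2+\|L\|_F^2\Big\}.\tag{2}$$
Return $X'$ with the labels
$$y'=f_0(X')+(U+L)\big(y-f_0(X)\big)+\xi',\qquad\xi'\sim\mathcal N(0,I-UU^\top).\tag{3}$$

Program (2) balances bias and variance, but the variance that comes from $U$ is free. It is reused as part of the noise that the new labels must have anyway.

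**Proposition II.2.** *For all $X,X'$ and $f^*\in\mathcal F$, the conditional law of $y'$ is within TV distance $5\mathsf H(X,X')$ of $\mathcal N(f^*(X'),I)$.*

The procedure depends on $\mathcal F$ and the observed points, and on no distribution. Our main result bounds its error.

**Theorem II.3.** *Suppose that, for some $K\ge2$ and $0<\beta<1/2$,*
$$\kappa(s)\le K(s/n)^\beta\qquad\text{for all }s\ge n.\tag{4}$$
*For every $\gamma$-heterogeneous covariate mixture with $P_1=P$, every target $j$ and every $f^*\in\mathcal F$, the homogenizer (3) has error at most*
$$C_\beta\,K\Big(\gamma+\sqrt{\frac{\log K}{n}}\Big),$$
*where $C_\beta$ depends only on $\beta$.*

The bound does not involve the number of components or their weights. The proof first reduces (2) to a comparison of empirical and population norms. It then shows that (4) alone produces a multiresolution decomposition of $\mathcal G$, which controls the sampling error. Finally, it shows that replacing one covariate, by any point at all, costs only $O(K/n)$.

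### B. The sharp threshold

**Theorem II.4.** *There are absolute constants $c,\kappa_0>0$ with the following property. If $\kappa_0\le\kappa(n)\le n$ and $0<\gamma\le1$, there is a $\gamma$-heterogeneous mixture of $P_1=P$ and some $P_2$, with equal weights, on which every informed homogenizer with target $\mathcal D_2$ has worst-case error over $\mathcal F$ at least*
$$c\min\{1,\gamma\kappa(n)\}.$$
*If arbitrary weights are allowed and $\gamma\kappa(n)\to\infty$, the worst-case error tends to one.*

The two theorems give the following conclusion.

**Corollary II.5.** *Consider a sequence of problems $(\mathcal F,P,\gamma)$ indexed by $n$. Suppose (4) holds with a fixed $\beta<1/2$ and $K\asymp\kappa(n)$, and that $\kappa_0\le\kappa(n)\lesssim n^\beta$. Let $\varepsilon_n$ be the least worst-case error of a blind homogenizer, over all mixtures, targets and regressors as in Theorem II.3. Then*
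$$\varepsilon_n\to0\quad\text{if and only if}\quad\gamma\kappa(n)\to0.$$
*Moreover, $\varepsilon_n\to1$ if $\gamma\kappa(n)\to\infty$, and $\varepsilon_n\asymp\min\{1,\gamma\kappa(n)\}$ whenever $\gamma\ge\sqrt{\log n/n}$.*

For a bounded class, an informed homogenizer reaches the same threshold without any growth condition.

**Theorem II.6.** *If $\|g\|_\infty\le R$ for all $g\in\mathcal G$, then every $\gamma$-heterogeneous covariate mixture with $P_1=P$ admits, for every target, an informed homogenizer with error at most $2\sqrt{(1+R^2)\gamma\kappa(n)}$.*

**Discussion:** Enlarging $\mathcal F$ can only increase $\kappa$. The threshold $1/\kappa(n)$ thus gives a precise form to the intuition in [1] that more complex classes tolerate less heterogeneity.

### C. Special Cases

We apply Corollary II.5 to the four classes studied in [1].

*Linear Regression:* Let $P$ be uniform on $\mathcal X=\{\pm1\}^d$. Then $\kappa(s)=d$. For $\kappa_0\le d\lesssim n^\beta$, the threshold is $1/d$.

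*Lipschitz and Convex-Lipschitz Regression:* Let $P$ be uniform on $[0,1]$. Both classes have $\kappa(s)\asymp s^{1/3}$, so both thresholds are $n^{-1/3}$.

*Hölder Smooth Function Classes:* Let $\mathcal S_\alpha$ consist of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $R$, and whose derivatives of the top order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $R$. For uniform $P$,
$$\kappa(s)\asymp s^{d/(2\alpha+d)}.\tag{5}$$
For $\alpha>d/2$, the threshold is $n^{-d/(2\alpha+d)}$.

*Remark II.7.* The corresponding conditions in the theorems of [1] are $\gamma\lesssim\sqrt{d/n}$, $n^{-1/3}$, $n^{-2/5}$ and, in one dimension, $n^{-\alpha/(2\alpha+1)}$. They concern the order of the in-sample error and do not require a uniform base distribution. For a uniform base and $\alpha>1$, our range $n^{-1/(2\alpha+1)}$ is polynomially wider, and it preserves the risk of every procedure.

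## III. Phase Transition for Unknown Mixtures

We now ask whether the growth condition (4) is needed. Let $\mathcal F=\mathcal S_\alpha$, and let the target be $\mathcal D_1=P_{f^*}$ with $P$ uniform on $[0,1]^d$. All homogenizers may know $P$. We also allow them to lose a constant fraction of the data: $n'=\lfloor\rho n\rfloor$ for a fixed $\rho\in(0,1]$.

We call a sequence $(\gamma_n)$ *tolerable* if the worst-case error over $\gamma_n$-heterogeneous mixtures and $f^*\in\mathcal S_\alpha$ can be made to vanish.

**Theorem III.1.** *For covariate mixtures and every fixed $\rho\in(0,1]$, the following hold.*

1. *For informed homogenizers and every $\alpha>0$, $(\gamma_n)$ is tolerable if and only if $\gamma_n=o(n^{-d/(2\alpha+d)})$.*
2. *For blind homogenizers and $\alpha>d/2$, the same condition is necessary and sufficient.*
3. *For blind homogenizers and $\alpha\le d/2$, $(\gamma_n)$ is tolerable if and only if $\gamma_n=o(1/n)$.*

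As $\alpha$ decreases to $d/2$, the blind threshold approaches $n^{-1/2}$. At $\alpha=d/2$ it equals $n^{-1}$. By (5), Theorem II.3 therefore fails at $\beta=1/2$.

**Discussion:** A rough regressor has detectable structure at scales finer than the spacing of the sample. To reproduce that structure, a homogenizer must place a constant fraction of its output very close to input points. But a mixture can overweight one tiny region, and a blind homogenizer cannot tell which. It then passes the excess on to its output. Two components with equal weights suffice for this argument.

## IV. Mixtures with Heterogeneous Labels

We keep the setting of Section III and its target $\mathcal D_1=P_{f^*}$. The other components may now be arbitrary distributions on $[0,1]^d\times\mathbb R$. They need not share the regressor or the noise law.

**Theorem IV.1.** *Fix $\rho\in(0,1)$, and consider blind homogenizers and arbitrary $\gamma_n$-heterogeneous mixtures.*

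1. *If $\alpha>d/2$, then $(\gamma_n)$ is tolerable if $\gamma_n=o\big(n^{-1/2-d/(4\alpha)}/\sqrt{\log n}\big)$, and only if $\gamma_n=o\big(n^{-1/2-d/(4\alpha)}\big)$.*
2. *If $\alpha\le d/2$, then $(\gamma_n)$ is tolerable if and only if $\gamma_n=o(1/n)$.*

The exponent comes from the resolution $N\asymp n^{d/(2\alpha)}$, which is finer than the one used for estimation. On a grid of $N$ cells, the finest detail of $f^*$ is invisible in each cell but detectable over all cells together. A homogenizer must therefore transmit it from every cell. It then also transmits a perturbation planted in one cell, which costs only $(nN)^{-1/2}$ in total variation.

*Remark IV.2.* We do not close the factor $\sqrt{\log n}$ in Theorem IV.1. We also do not characterize blind homogenization for general classes outside (4). Program (2) is convex, but we make no claim about its running time for a general class.

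## References

[1] H. Vardhan, A. Ghosh, and A. Mazumdar, "Learning and generalization with mixture data," arXiv preprint, April 2025.

[2] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, 1964.

[3] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, 1974.

[4] L. D. Brown and M. G. Low, "Asymptotic equivalence of nonparametric regression and white noise," *Ann. Statist.*, vol. 24, 1996.

[5] L. D. Brown, T. T. Cai, M. G. Low, and C.-H. Zhang, "Asymptotic equivalence theory for nonparametric regression with random design," *Ann. Statist.*, vol. 30, 2002.

[6] M. Reiß, "Asymptotic equivalence for nonparametric regression with multivariate and random design," *Ann. Statist.*, vol. 36, 2008.

[7] M. Kroll, "Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise," arXiv:2508.21656.

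[8] M. Jirak, A. Meister, and A. Rohde, "Asymptotic equivalence for nonparametric additive regression," arXiv:2602.10274.

[9] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, 1998.

[10] K. Ray and J. Schmidt-Hieber, "The Le Cam distance between density estimation, Poisson processes and Gaussian white noise," arXiv:1608.01824.

[11] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," arXiv:2201.04315.

[12] C. L. Canonne, T. Gouleakis, and R. Rubinfeld, "Sampling correctors," *SIAM J. Comput.*, vol. 47, 2018.

[13] C. Ma, R. Pathak, and M. J. Wainwright, "Optimally tackling covariate shift in RKHS-based nonparametric regression," arXiv:2205.02986.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

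[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.*, vol. 3, 1995.

[17] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

[18] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

---

# Appendix for "Homogenization with Mixture Data"

## Appendix A. Proofs for Convex Classes

In the upper bounds we subtract $f_0$ from all labels, so that $f^*\in\mathcal G$. Three auxiliary facts, Lemmas C.1–C.3, are collected at the end.

### A. Proof of Proposition II.2

The objective in (2) is a countable supremum of functions that are continuous in $(U,L)$ and measurable in $(X,X')$. It is also coercive, so a measurable minimizer exists.

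We may assume $\mathsf H\le1$. Given the designs,
$$y'\sim\mathcal N\big((U+L)f^*(X),\ I+E\big),\qquad E=UL^\top+LU^\top+LL^\top.$$
The mean is within $\mathsf H$ of $f^*(X')$, and $\|E\|_F\le3\mathsf H$. Lemma C.1 gives the claim. ∎

### B. Proof of Theorem II.3

By Proposition II.2, it suffices to bound $\mathbb E\min\{1,\mathsf H(X,X')\}$.

**Reduction to finitely many functions.** Take a pointwise dense sequence $g_1,g_2,\dots$ in $\mathcal G$. Let $\mathsf H_p$ be defined by (2) with $\mathcal G$ replaced by $\mathrm{conv}\{\pm g_1,\dots,\pm g_p\}$.

Then $\mathsf H_p\uparrow\mathsf H$. Indeed, if the limit is finite, the minimizers lie in a compact set, and any limit point has objective at most $\lim_p\mathsf H_p^2$ for the whole class. Passing to a subclass preserves (4). By monotone convergence, we may thus assume $\mathcal G=\mathrm{conv}\{\pm g_1,\dots,\pm g_p\}$, provided our bounds do not depend on $p$.

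Taking $s=n/t$ in (4) gives
$$g\in\mathcal G,\quad n\|g\|_P^2\le t\le1\quad\Longrightarrow\quad n\|g\|_\infty^2\le Kt^{1-\beta}.\tag{6}$$
In particular, $\|\cdot\|_P$ is a norm on $\mathcal V=\mathrm{span}\,\mathcal G$. We give $\mathcal V$ the corresponding inner product.

**Frames.** For a probability vector $\pi$, let $\phi^\pi=(\sqrt{\pi_i}\,g_i)_{i\le p}$. A *frame* is a vector of functions $\varphi=M\phi^\pi$, where $M$ is a $p\times p$ contraction and $n\int\varphi\varphi^\top dP\preceq I$. Frames have two further properties.

- **(F1)** If $\|v\|\le1$, then $\langle v,\varphi\rangle\in\mathcal G$. This follows from Cauchy–Schwarz, and it also holds for $\phi^\pi$.
- **(F2)** For every linear map $\Lambda$ on $\mathcal V$, we have $\sum_k\|\Lambda\varphi_k\|_P^2\le\sum_i\pi_i\|\Lambda g_i\|_P^2\le\sup_{g\in\mathcal G}\|\Lambda g\|_P^2$.

Define the discrepancy of a design by
$$\mathsf D(X)=\sup_{\text{frames }\varphi}\Big(\sum_k\big(\|\varphi_k(X)\|-\sqrt n\,\|\varphi_k\|_P\big)^2\Big)^{1/2}.$$

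**Lemma A.1.** $\min\{1,\mathsf H(X,X')\}\le2\mathsf D(X)+2\mathsf D(X')$.

*Proof.* We may assume $\mathsf D(X)\le1/2$. The supremum in (2) is attained at some $g_i$. By the minimax theorem, there is a $\pi$ such that
$$\mathsf H^2=\min_{\|U\|\le1,\ L}\ \|(U+L)A-B\|_F^2+\|L\|_F^2.\tag{7}$$
Here $A$ and $B$ have columns $\phi^\pi_i(X)$ and $\phi^\pi_i(X')$.

Put $G=n\int\phi^\pi(\phi^\pi)^\top dP$ and $M=(I+G)^{-1/2}$. For every orthonormal basis $(v_k)$, the functions $\varphi_k=\langle Mv_k,\phi^\pi\rangle$ form a frame. They satisfy
$$\varphi_k(X)=AMv_k,\qquad\varphi_k(X')=BMv_k,\qquad\sqrt n\|\varphi_k\|_P=\|G^{1/2}Mv_k\|.$$
Apply Lemma C.3 to $AM$ and $BM$. We obtain a contraction $U$ such that $E=B-UA$ satisfies
$$\|EM\|_F\le\mathsf D(X)+\mathsf D(X').$$

Every unit vector $v$ belongs to an orthonormal basis, so $\|AMv\|$ and $\|G^{1/2}Mv\|$ differ by at most $1/2$. Since $\|Mv\|^2+\|G^{1/2}Mv\|^2=1$, the triangle inequality in $\mathbb R^2$ gives $\|Mv\|^2+\|AMv\|^2\ge1/4$. Equivalently, $(I+A^\top A)^{-1}\preceq4M^2$.

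Take $L=E(I+A^\top A)^{-1}A^\top$. The objective in (7) then equals
$$\mathrm{tr}\big(E(I+A^\top A)^{-1}E^\top\big)\le4\|EM\|_F^2.\qquad∎$$

**Lemma A.2** (Multiresolution). *Put $s_l=2^ln$ and $K_l=2^{\beta l}K$. There are subspaces $V_0\subset\dots\subset V_{l_*}=\mathcal V$, with orthogonal projections $\Pi_l$, such that:*

1. *an orthonormal basis $(\psi_k)$ of $V_l$ satisfies $\sum_k\psi_k(x)^2\le2K_l$ for all $x$, and hence $\dim V_l\le2K_l$;*
2. *$\|g-\Pi_lg\|_P^2\le4(l+1)^2K_l/s_l$ for all $g\in\mathcal G$.*

*Proof.* Fix $l_*$ and let $w_l=1/((l+1)^2K_l)$. Among the operators $\Omega=\sum_i\pi_i\,g_i\otimes g_i$ on $\mathcal V$, choose one that maximizes
$$\sum_{l\le l_*}w_l\log\det(I+s_l\Omega).$$
Let $(\lambda_k,\psi_k)$ be its eigenvalues and orthonormal eigenfunctions.

By (F1), the ellipsoid $\{\sum_kv_k\sqrt{\lambda_k}\psi_k:\|v\|\le1\}$ lies in $\mathcal G$. So for $\|v\|\le1$, the function $\sum_kv_k\sqrt{\lambda_k/(1+s_l\lambda_k)}\,\psi_k$ lies in $\mathcal G$ and has squared norm at most $1/s_l$. Maximizing its value at $x$ over $v$ gives
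$$\sum_k\frac{s_l\lambda_k}{1+s_l\lambda_k}\psi_k(x)^2\le\kappa(s_l)\le K_l.\tag{8}$$
Set $V_l=\mathrm{span}\{\psi_k:s_l\lambda_k\ge1\}$. These spaces are nested, and (8) proves part 1.

At the maximizer, the derivative in the direction $g_i\otimes g_i-\Omega$ is nonpositive. Combining this with the integral of (8),
$$\sum_lw_ls_l\langle g_i,(I+s_l\Omega)^{-1}g_i\rangle\le\sum_lw_l\sum_k\frac{s_l\lambda_k}{1+s_l\lambda_k}\le\sum_lw_lK_l\le2.$$
Since $I-\Pi_l\preceq2(I+s_l\Omega)^{-1}$, part 2 holds for each $g_i$. It extends to $\mathcal G$ by convexity.

Finally, $\mathcal G$ contains a ball of $\mathcal V$ centered at zero, and the bound in part 2 tends to zero with $l$. So $V_{l_*}=\mathcal V$ if $l_*$ is large enough. ∎

**Lemma A.3** (Sampling). *If $X\sim P^{\otimes n}$, then $\mathbb E\,\mathsf D(X)\le C_\beta K\sqrt{\log K/n}$.*

*Proof.* Write $\|g\|_n=\|g(X)\|/\sqrt n$. Let $e_l$ be the operator norm of the quadratic form $\|g\|_n^2-\|g\|_P^2$ on $V_l$. The sequence $e_l$ is nondecreasing.

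Put $u_l=\sqrt{2K_l\log(4K_l)/n}$. Lemma C.2 gives $\mathbb Ee_l\le2(u_l+u_l^2)$. Treating $u_l\le1$ and $u_l>1$ separately, we get
$$\mathbb E\min\{e_l,\sqrt{e_l}\}\le4u_l.\tag{9}$$

Let $\Delta_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$. Let $J$ be the last index with $e_J\le1$, or $J=-1$ if there is none. For $g\in\mathcal V$ and $h=\Pi_Jg$, telescoping gives
$$h^2=\sum_{l\le J}(\Delta_lg)(\Pi_lg+\Pi_{l-1}g).$$
Therefore $\big|\|h\|_n^2-\|h\|_P^2\big|\le2\|h\|_P\sum_{l\le J}e_l\|\Delta_lg\|_P$, and so
$$\big|\|h\|_n-\|h\|_P\big|\le2\sum_{l\le J}e_l\|\Delta_lg\|_P.$$
For $l>J$ we have $e_l>1$, which gives $\|\Delta_lg\|_n+\|\Delta_lg\|_P\le3\sqrt{e_l}\|\Delta_lg\|_P$. Altogether,
$$\big|\|g\|_n-\|g\|_P\big|\le3\sum_l\min\{e_l,\sqrt{e_l}\}\,\|\Delta_lg\|_P.\tag{10}$$

Now let $\varphi$ be a frame. The bound on its Gram matrix gives $n\sum_k\|\Delta_0\varphi_k\|_P^2\le\dim V_0\le2K$. For $l\ge1$, (F2) and Lemma A.2 give
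$$n\sum_k\|\Delta_l\varphi_k\|_P^2\le8l^2K_l2^{-l}.$$
These bounds do not depend on the frame. Apply (10) to each $\varphi_k$, then Minkowski's inequality and (9):
$$\mathbb E\,\mathsf D(X)\lesssim\sum_lu_l(l+1)\sqrt{K_l2^{-l}}\lesssim\frac K{\sqrt n}\sum_{l\ge0}(l+1)2^{(\beta-1/2)l}\sqrt{l+\log(4K)}.$$
The series converges because $\beta<1/2$. ∎

**Lemma A.4** (Replacement). *If the designs $X$ and $X^\circ$ differ in $r$ positions, then*
$$\mathsf D(X)\le2\mathsf D(X^\circ)+\frac{4rK}{n\sqrt{1-2\beta}}.$$

*Proof.* Fix a frame and discard its zero coordinates. Put $c_k=\sqrt n\|\varphi_k\|_P>0$. We first show that, for every $x$,
$$\sum_k\frac{\varphi_k(x)^4}{c_k^2}\le\frac{K^2}{n^2(1-2\beta)}.\tag{11}$$

Let $z_k=n\varphi_k(x)^2/K$. For $u>0$, let $I_u=\{k:z_k>uc_k^2\}$ and $Z(u)=\sum_{k\in I_u}z_k$. If $I_u$ is nonempty, let $v$ be the unit vector supported on $I_u$ and proportional there to $\varphi(x)$. By (F1), $g=\langle v,\varphi\rangle$ lies in $\mathcal G$. It satisfies
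$$ng(x)^2=KZ(u),\qquad n\|g\|_P^2\le\min\Big\{1,\sum_{k\in I_u}c_k^2\Big\}\le\min\{1,Z(u)/u\}.$$
By (6), $Z(u)\le\min\{1,Z(u)/u\}^{1-\beta}$. Hence $Z(u)\le\min\{1,u^{-(1-\beta)/\beta}\}$, and
$$\sum_k\frac{z_k^2}{c_k^2}=\int_0^\infty Z(u)\,du\le1+\frac\beta{1-2\beta}\le\frac1{1-2\beta}.$$
This proves (11).

Next, for $a,b\ge0$ and $c>0$,
$$|a-c|\le2|a^2-b^2|/c+2|b-c|.\tag{12}$$
If $b\ge c/2$, this follows from $|a-b|\le2|a^2-b^2|/c$. If $b<c/2$, it follows from $|a-b|\le|a^2-b^2|^{1/2}\le|a^2-b^2|/(2c)+c/2$ and $c/2\le|b-c|$.

Apply (12) with $a=\|\varphi_k(X)\|$, $b=\|\varphi_k(X^\circ)\|$ and $c=c_k$. The difference $a^2-b^2$ is a signed sum of $2r$ terms $\varphi_k(x)^2$. Take the Euclidean norm over $k$ and use (11). ∎

**Completing the proof.** We have $\|\tilde P-P\|_{TV}\le\gamma$ and $\|P_j-P\|_{TV}\le2\gamma$. So each of $X$ and $X'$ can be coupled with a sample from $P^{\otimes n}$, with at most $2\gamma n$ differing positions in expectation. Lemmas A.3 and A.4 bound both expected discrepancies by $C_\beta K(\gamma+\sqrt{\log K/n})$. Lemma A.1 finishes the proof. ∎

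### C. Proof of Theorem II.4

Write $\kappa=\kappa(n)$. Choose $f_0,f_1\in\mathcal F$ and $x_0$ such that $g=f_1-f_0$ satisfies
$$n\|g\|_P^2\le1,\qquad b:=g(x_0)^2\in\Big[\frac\kappa{2n},\frac\kappa n\Big].$$
In particular $b\le1$. Conditioning on the covariates gives, for any $Q$,
$$\tau(Q):=\big\|Q_{f_0}^{\otimes n}-Q_{f_1}^{\otimes n}\big\|_{TV}=\mathbb E\,\Psi\Big(\sum_ig(x_i)^2\Big),\qquad\Psi(v)=2\Phi(\sqrt v/2)-1.\tag{13}$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(v)\le\sqrt v$.

For the first claim we may decrease $\gamma$ so that $\gamma\kappa\le1$. Let $P_2=(1-\gamma)P+\gamma\delta_{x_0}$ and $\tilde P=(P+P_2)/2$. A randomized map cannot increase TV distance. So a homogenizer with worst-case error $\varepsilon$ satisfies
$$2\varepsilon\ge\tau(P_2)-\tau(\tilde P).$$

We obtain a sample from $P_2$ by drawing one from $\tilde P$ and replacing each point by $x_0$ with probability $t=\gamma/(2-\gamma)\in[\gamma/2,\gamma]$. Let $r$ be the number of replaced points. Let $V$ be the sum of $g(x_i)^2$ before replacement, and $V^-$ the sum over the retained points. Then $\tau(P_2)=\mathbb E\Psi(V^-+rb)$.

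Concavity gives $\Psi(V^-)\ge\Psi(V)V^-/V$ when $V>0$. Hence $\mathbb E\Psi(V^-)\ge\tau(\tilde P)-\gamma$.

Since $\mathbb EV\le2$, the event $\{V\le4\}$ has probability at least $1/2$. It is independent of $r$. On this event,
$$\Psi(V^-+rb)-\Psi(V^-)\ge\Psi'(5)\min\{1,rb\}.$$
Also,
$$\mathbb E\min\{1,rb\}\ge1-\mathbb E(1-b)^r=1-(1-tb)^n\ge1-e^{-\gamma\kappa/4}\ge\gamma\kappa/8.$$
Thus $2\varepsilon\ge\Psi'(5)\gamma\kappa/16-\gamma$. This proves the first claim, with $\kappa_0=32/\Psi'(5)$.

For the second claim, keep the original $\gamma$ in $P_2$, and give $P_2$ weight $n^{-2}$. The input is then within $1/n$ in TV of a sample with covariate law $P$. Fix an integer $L$ and consider the regressors $f_0+(i/L^2)g$, for $i=1,\dots,L$.

Under $P$, (13) shows that each has sample law within $1/L$ of that of $f_0$. So no rule recovers $i$ from the input with average probability above $2/L+1/n$. Under $P_2$, at least $\gamma n/2$ points equal $x_0$ with probability tending to one. Their average label recovers $i$ with probability tending to one, because $\gamma nb\to\infty$. Hence $\liminf\varepsilon\ge1-2/L$ for every $L$. ∎

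### D. Proof of Theorem II.6

Write $\kappa=\kappa(n)$. The claim is trivial unless $\gamma\kappa\le1/4$. Let $\mu=\tilde P\wedge P_j$ be the common part of the two laws. Then $\|g\|_P^2\le\|g\|_\mu^2+2\gamma\|g\|_\infty^2$, so (1) gives
$$\|g\|_\infty\le\sqrt{2\kappa}\,\big(\|g\|_\mu+n^{-1/2}\big)\qquad\text{for }g\in\mathcal G.$$
By the minimax theorem on a weakly compact ball of $L^2(\mu)$,
$$\min_{\|u\|_\mu\le\sqrt{2\kappa}}\ \sup_{g\in\mathcal G}\Big\{g(x)-\int ug\,d\mu\Big\}=\sup_{g\in\mathcal G}\big\{g(x)-\sqrt{2\kappa}\|g\|_\mu\big\}\le\sqrt{2\kappa/n}.$$
Choose a minimizer $u_x$ measurably in $x$. By symmetry of $\mathcal G$, the bound holds in absolute value.

Keep the $i$th input point with probability $(d\mu/d\tilde P)(x_i)$, and set
$$\hat f(x)=\frac1{n-1}\sum_{i\text{ kept}}u_x(x_i)y_i.$$
Replace each discarded point by a covariate $x'$ drawn from the normalization of $P_j-\mu$. Label it with $\hat f(x')$ plus fresh standard normal noise. With $f^*$ in place of $\hat f$, the output would have law exactly $\mathcal D_j^{\otimes n}$.

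Given that a specified point is replaced by $x'$, the value $\hat f(x')$ is an average of $n-1$ IID terms. Each has mean $\int u_{x'}f^*d\mu$ and second moment at most $2\kappa(1+R^2)$. So its mean squared error is at most $6\kappa(1+R^2)/n$.

At most $\gamma n$ points are replaced in expectation. Condition on the kept data and the new covariates, and apply Lemma C.1 and Jensen's inequality. The error is at most $\frac12\sqrt{6\gamma\kappa(1+R^2)}$. ∎

### E. Proofs for the Special Cases

For $g(x)=\langle\theta,x\rangle$ on the hypercube, $\|g\|_P=\|\theta\|$ and $\|g\|_\infty=\|\theta\|_1$. Hence $\kappa(s)=d$.

For $\mathcal S_\alpha$, Taylor expansion on a cube of side $h$ and the equivalence of norms on polynomials of bounded degree give
$$\|g\|_\infty\lesssim h^{-d/2}\|g\|_P+h^\alpha.$$
Taking $h=s^{-1/(2\alpha+d)}$ proves the upper bound in (5). A smooth bump of width $h$ and height $ch^\alpha$ proves the lower bound.

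The Lipschitz upper bound is the case $\alpha=d=1$, and it also covers the convex-Lipschitz class. For both lower bounds, use the convex Lipschitz functions $|x-\frac12|-\frac12$ and $\max\{|x-\frac12|,h\}-\frac12$. Their difference is a tent of height $h$ and width $2h$. Take $h\asymp s^{-1/3}$. ∎

## Appendix B. Proofs for Unknown Mixtures

From here on, constants may depend on $\alpha,d,R,\rho$, and $n$ is large.

### A. A statistic that every homogenizer must preserve

Fix a smooth nonzero function $b$, with $0\le b\le1$, supported inside the unit cube. Divide the cube into $N$ congruent cubic cells, and let $b_q$ be the copy of $b$ rescaled to cell $q$. There is a constant $c_1\in(0,1]$ such that
$$f_\sigma=\delta\sum_q\sigma_qb_q\in\mathcal S_\alpha\qquad\text{for all }\sigma\in\{\pm1\}^N\text{ and }0\le\delta\le c_1N^{-\alpha/d}.$$

Draw $\sigma$ uniformly, and give the homogenizer $n$ samples from $P_{f_\sigma}$. This is a permitted input, with heterogeneity zero. From the output $(x_i',y_i')$, form
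$$s_q=\mathrm{sign}\Big(\sum_iy_i'b_q(x_i')\Big),\qquad S=\frac1{\sqrt{\bar N}}\sum_q\sigma_qs_q,\qquad\bar N=\min\{N,n\},$$
where $\mathrm{sign}(0)=0$. Note that $\sum_qs_q^2\le\bar N$.

Given the input, the signs $\sigma_q$ are independent of each other and of the output. Their conditional means are
$$\hat\sigma_q=\tanh\Big(\delta\sum_iy_ib_q(x_i)\Big).$$

**Lemma B.1.** *Suppose $\delta\sqrt n\le1$. Then $\mathbb E\|\hat\sigma\|^2\le2\delta^2n$. Moreover, a homogenizer with worst-case error $\varepsilon$ satisfies*
$$\mathbb ES\ge c_0\,\delta\sqrt n-4\sqrt\varepsilon,$$
*where $c_0>0$ does not depend on $N$, $\delta$ or $n$.*

*Proof.* Let $v_q=\sum_ib_q(x_i)^2$, so that $\sum_qv_q\le n$. Then
$$\mathbb E[\hat\sigma_q^2\mid X]\le\delta^2v_q+\delta^4v_q^2\le2\delta^2v_q.$$
This proves the first claim. Conditional independence and Cauchy–Schwarz then give $\mathbb ES^2\le1+\mathbb E\|\hat\sigma\|^2\le3$.

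Let $S^*$ be the same statistic computed from $n'$ true samples. The same argument gives $\mathbb E(S^*)^2\le3$. The two statistics can be coupled to differ with probability at most $\varepsilon$. Hence $|\mathbb ES-\mathbb ES^*|\le4\sqrt\varepsilon$.

For the true sample, put $v_q'=\sum_ib_q(x_i')^2$ and $\lambda=\mathbb Ev_q'=n'\|b\|_P^2/N$. We have $\mathbb E(v_q')^2\le\lambda+\lambda^2$, so Hölder's inequality gives $\mathbb E\sqrt{v_q'}\ge\lambda/\sqrt{1+\lambda}$. Since $\delta\sqrt{v_q'}\le1$,
$$\mathbb E[\sigma_qs_q]=\mathbb E\Big[2\Phi\big(\delta\sqrt{v_q'}\big)-1\Big]\ge\frac{\delta\lambda}{2\sqrt{1+\lambda}}.$$
Finally $\bar N(1+\lambda)\le2n$. Therefore $\mathbb ES^*\ge\delta N\lambda/(2\sqrt{2n})\ge c_0\delta\sqrt n$. ∎

### B. Proof of Theorem III.1

**Sufficiency.** Part 1 follows from Theorem II.6 and (5). Part 2 follows from Theorem II.3 with $\beta=d/(2\alpha+d)$ and $K\asymp n^\beta$. In both cases we can draw covariates from the known $P$ and discard surplus output. For part 3, return the first $n'$ input points, which has error at most $n\gamma_n$.

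For necessity, pass to a subsequence on which $\gamma_n$ is at least a constant $t>0$ times the stated threshold. We may decrease both $\gamma_n$ and $t$.

**Necessity in parts 1 and 2.** Take $\gamma=tn^{-d/(2\alpha+d)}$. Let $P_2$ be uniform outside a cube of volume $\gamma$, and give $P_1=P$ weight $n^{-2}$. Compare $f_0=0$ with a bump $f_1$ of height $c_1\gamma^{\alpha/d}$ supported in that cube. The two input laws are within $1/n$ in TV.

Under the target, $\sum_{i\le n'}f_1(x_i')^2$ has mean of order $n\gamma^{1+2\alpha/d}\asymp1$, and its variance tends to zero. By (13), the two target laws stay a constant distance apart. The error cannot vanish.

**Necessity in part 3.** Take $\gamma=t/n$ with $t\le1/2$. For a constant $L\ge1$ chosen below, take a grid with $Ln\le N\le2^dLn$, and put $\delta=c_1N^{-1/2}$. This is permitted because $\alpha\le d/2$. We have $\bar N=n$, and $\delta\sqrt n$ lies between a positive constant and one.

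For each cell $q$, let $Q_q=(1-\gamma)P+\gamma P(\cdot\mid q)$. This is the equal mixture of $P$ and $(1-2\gamma)P+2\gamma P(\cdot\mid q)$, and it is $\gamma$-heterogeneous.

Let $A_q$ be the event that some output covariate lies in cell $q$. A true sample visits that cell with probability at most $1/L$. So when the input covariates come from $Q_q$, the event $A_q$ has probability at most $1/L+\varepsilon$.

Let $n_q$ count the input points in cell $q$. The likelihood ratio of the input under $Q_q$ against $P$ is
$$(1-\gamma)^{n-n_q}(1-\gamma+\gamma N)^{n_q}\ge(1-\gamma)^n(1+\gamma N)^{n_q}\ge\tfrac12\gamma Nn_q.$$
A blind homogenizer is the same map under both laws. Consequently, under $P$,
$$\mathbb E[n_q\mathbf 1_{A_q}]\le\frac{2(1/L+\varepsilon)}{\gamma N}.$$
Let $J$ count the cells visited by both the input and the output. Summing over $q$ gives $\mathbb EJ\le2n(1/L+\varepsilon)/t$.

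The product $\hat\sigma_qs_q$ vanishes outside those $J$ cells. By Cauchy–Schwarz and Lemma B.1,
$$\mathbb ES=\frac1{\sqrt n}\,\mathbb E\sum_q\hat\sigma_qs_q\le\sqrt{\frac{\mathbb EJ\cdot\mathbb E\|\hat\sigma\|^2}n}\le2\sqrt{\frac{1/L+\varepsilon}t}\ \delta\sqrt n.$$
Choose $L$ so that $2\sqrt{2/(Lt)}\le c_0/2$. Then either $\varepsilon>1/L$, or Lemma B.1 gives $4\sqrt\varepsilon\ge c_0\delta\sqrt n/2$. In both cases $\varepsilon$ is bounded away from zero. ∎

## Appendix C. Proofs for Heterogeneous Labels

### A. Proof of Theorem IV.1

In part 2, returning the input proves sufficiency, and Theorem III.1 proves necessity. So let $\alpha>d/2$.

**Lower bound.** Suppose $\gamma_n\ge tn^{-1/2-d/(4\alpha)}$ along a subsequence, where we may take $t\le c_0/4$. Use the construction of Appendix B with $N=\lceil n^{1/(2\alpha)}\rceil^d$ and $\delta=c_1N^{-\alpha/d}$. Then $\bar N=N$ and $c_12^{-\alpha}\le\delta\sqrt n\le1$.

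Let $F_q(z)$ be the mean of $s_q$ when the input regressor has coefficient $z$ on $b_q$, and independent uniform coefficients $\pm\delta$ elsewhere. Then
$$\mathbb ES=\frac1{2\sqrt N}\sum_q\big(F_q(\delta)-F_q(-\delta)\big).\tag{14}$$
For a standard Gaussian vector $\xi$ and a function $h$ with $|h|\le1$, differentiating the density gives
$$\Big|\frac{d^2}{dz^2}\mathbb Eh(zv+\xi)\Big|\le\|v\|^2\,\mathbb E|\xi_1^2-1|\le\|v\|^2.\tag{15}$$
Taking $v=b_q(X)$ and averaging shows $|F_q''|\le n/N$.

Now condition on $\sigma_q=1$. Consider the equal mixture of the target $P_{f_\sigma}$ and $P_{f_\sigma+2ub_q}$. Its heterogeneity is at most $u/N$. Let $\tilde F_q(u)$ be the mean of $s_q$ under this input.

Condition on which points come from the second component. The labels are then shifted by $uv$, where $v_i=2b_q(x_i)$ for those points and $v_i=0$ otherwise. So (15) gives $|\tilde F_q''|\le2n/N$. At $u=0$ the component assignments are independent of the data, the derivative is linear in $v$, and $v$ averages to $b_q(X)$. Hence $\tilde F_q'(0)=F_q'(\delta)$.

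Take $u=t\sqrt{N/n}$, so that $u/N\le\gamma_n$. The mixtures at $0$ and $u$ have the same target, so $|\tilde F_q(u)-\tilde F_q(0)|\le4\varepsilon$. Taylor's theorem gives
$$\sup_{|z|\le\delta}|F_q'(z)|\le\frac{4\varepsilon}u+\frac{un}N+\frac{2\delta n}N.$$
Substituting into (14),
$$\mathbb ES\le\delta\sqrt n\Big(\frac{4\varepsilon}t+t+\frac2{\sqrt N}\Big).$$
Since $t\le c_0/4$ and $N\to\infty$, this contradicts Lemma B.1 if $\varepsilon\to0$.

**Upper bound.** Take a grid with $N\asymp\ell_nn^{d/(2\alpha)}$ cells. Let $\ell_n\to\infty$ slowly enough that
$$\sqrt n\,N^{-\alpha/d}\to0,\qquad\frac{N\log n}n\to0,\qquad\gamma_n\sqrt{nN\log n}\to0.\tag{16}$$
Let $V$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil-1$ on this grid. Let $\psi(x)$ be the vector of values of an orthonormal basis of $V$. Then $\|\psi(x)\|^2\lesssim N$, and $f^*$ is within $O(N^{-\alpha/d})$ of $V$ in the supremum norm.

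The homogenizer first clips the labels to $[-T,T]$, where $T=R+2\sqrt{\log n}$. Let $A$ and $B$ have rows $\psi(x_i)^\top$ and $\psi(x_i')^\top$. Set
$$G=A^\top A,\qquad\theta=G^{-1}A^\top y,\qquad\Sigma=I-BG^{-1}B^\top.$$
It returns $X'$ with labels drawn from $\mathcal N(B\theta,\Sigma)$. If this law is undefined, it returns anything.

Couple the input with a sample from $\mathcal D_1^{\otimes n}$ that differs from it in $r$ positions, where $\mathbb Er\le\gamma_nn$. A superscript $\circ$ marks quantities computed from this clean sample. By Lemma C.2 and (16), the following hold with probability $1-o(1)$:

- No clean label is clipped.
- Both $G^\circ/n$ and $B^\top B/n'$ equal $I+o(1)$ in operator norm.
- $\|G-G^\circ\|_F\lesssim rN=o(n)$.

On this event, $\Sigma$ and $\Sigma^\circ$ are both at least $\frac{1-\rho}2I$.

First run the procedure on the clean sample without clipping. Given the covariates, its output is Gaussian with identity covariance and mean $B(G^\circ)^{-1}(A^\circ)^\top f^*(X^\circ)$. The matrix in this expression is a contraction, and it maps $g(X^\circ)$ to $g(X')$ for every $g\in V$. So the mean is within $O(\sqrt nN^{-\alpha/d})$ of $f^*(X')$. The error on the clean sample is therefore $o(1)$.

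It remains to compare the two runs. Let $h=\langle\theta^\circ,\psi\rangle$ be the clean fit. On each cell $q$ it is a least squares projection of the labels, so
$$\|h\mathbf 1_q\|_\infty^2\lesssim N\|h\mathbf 1_q\|_P^2\lesssim\frac Nn\sum_{x_i^\circ\in q}(y_i^\circ)^2\lesssim T^2.$$
The last step uses that each cell holds $O(n/N)$ clean points, because $\mathbf 1_q\in V$.

Next,
$$G(\theta-\theta^\circ)=\sum_i\psi(x_i)\big(y_i-h(x_i)\big).$$
The same sum over the clean sample is zero. Subtracting it leaves $2r$ terms, each of norm $O(T\sqrt N)$. Consequently,
$$\|B(\theta-\theta^\circ)\|\lesssim rT\sqrt{N/n},\qquad\|\Sigma-\Sigma^\circ\|_F\lesssim\|G-G^\circ\|_F/n\lesssim rN/n.$$
Condition on both samples and on $X'$, and apply Lemma C.1 after multiplying by $(\Sigma^\circ)^{-1/2}$. Averaging, the two output laws differ by $O(\gamma_n\sqrt{nN\log n})+o(1)$. This vanishes by (16). ∎

### B. Additional Technical Lemmas

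**Lemma C.1** (Gaussian TV Distance). *For all vectors $\mu,\mu'$ and every positive semidefinite $\Sigma$,*
$$\|\mathcal N(\mu,\Sigma)-\mathcal N(\mu',I)\|_{TV}\le\tfrac12\|\mu-\mu'\|+\tfrac32\|\Sigma-I\|_F.$$

The covariance term is [17, Thm. 1.1], and it is trivial when $\Sigma$ is singular. The mean term follows from Pinsker's inequality.

**Lemma C.2** (Matrix Bernstein). *Let $z_1,\dots,z_n$ be IID vectors with $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le D$. With $u=\sqrt{D\log(2D)/n}$,*
$$\mathbb E\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le2(u+u^2).$$

This is the expectation bound of [18, Thm. 6.1.1], since the dimension is at most $D$.

**Lemma C.3** (after Fuchs and Caves [16]). *For real $n\times p$ matrices $A,B$, there are a contraction $U$ and an orthonormal basis $(v_k)$ of $\mathbb R^p$ such that*
$$\|UA-B\|_F^2\le\sum_k\big(\|Av_k\|-\|Bv_k\|\big)^2.$$

*Proof.* First suppose that $G=A^\top A$ is invertible. Put
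$$W=G^{-1/2}\big(G^{1/2}B^\top BG^{1/2}\big)^{1/2}G^{-1/2}\succeq0.$$
Then $(AW)^\top(AW)=B^\top B$, so $B=UAW$ for some contraction $U$. Let $(v_k)$ be an orthonormal eigenbasis of $W$, with eigenvalues $w_k\ge0$. We have $\|Bv_k\|=w_k\|Av_k\|$, and hence
$$\|(UA-B)v_k\|\le|1-w_k|\,\|Av_k\|=\big|\|Av_k\|-\|Bv_k\|\big|.$$
Square and sum over $k$.

This argument does not need $A$ and $B$ to have equally many rows. In the general case, append the rows of $tI_p$ to $A$, and let $t\downarrow0$ along a subsequence on which the contractions and the bases converge. ∎
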